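# Storage capacity in the $u$-function binary perceptron: the exact annealed range and the onset of full replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the binary perceptron with Gaussian patterns and constraints $|z|\ge K$. Aubin, Perkins and Zdeborová showed, under a numerical hypothesis, that its capacity is the annealed one for $K<K^*\simeq0.817$. They conjectured full replica symmetry breaking for larger $K$. We prove unconditionally that the capacity is annealed if and only if $K\le K^*$. We then study $K>K^*$, using the finite-temperature Parisi formula from a recent preprint of OpenAI. For every such $K$ the capacity is strictly below the replica symmetric prediction. For $K$ slightly above $K^*$ we prove the conjecture: every optimal overlap distribution has a whole interval as its support, and no finite number of symmetry breaking steps gives the capacity. The transition at $K^*$ is of third order, with an explicit constant.

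## I. Introduction

This paper concerns the number of random constraints that a vector of binary weights can satisfy. Let $\mathbf X$ be an $M\times N$ matrix of independent $\mathcal N(0,1/N)$ entries, with $M=\lfloor\alpha N\rfloor$. A *solution* of the $u$-function binary perceptron (UBP) with margin $K>0$ is a vector $\mathbf w\in\{\pm1\}^N$ such that
$$|z_j(\mathbf w)|\ge K\quad\text{for all } j\le M,\qquad z_j(\mathbf w)=\sum_i X_{ji}w_i .$$
The storage capacity $\alpha_c(K)$ is the density beyond which there are no solutions with high probability (whp).

For the step constraint $z\ge K$, the capacity problem goes back to Gardner and Derrida [2] and Krauth and Mézard [3]. At zero margin it was solved in [4,5], subject to numerical conditions whose verification is reported in [6]. Aubin, Perkins and Zdeborová [1] introduced the UBP together with the rectangle model $|z|\le K$. For the rectangle, later work removed their numerical hypothesis and determined the sharp threshold and its window [7–10].

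Less is known about the UBP. Let $Z$ be a standard Gaussian with density $\gamma$, and set
$$p=\mathbb P[|Z|\ge K],\qquad \lambda=\frac{2K\gamma(K)}{p}=\mathbb E\big[Z^2\,\big|\,|Z|\ge K\big]-1,\qquad \alpha_a=-\frac{\log2}{\log p}.$$
The first moment gives $\alpha_c\le\alpha_a$, the annealed capacity. Let $K^*$ be the positive solution of $\alpha_a\lambda^2=1$. The main theorem of [1] gives $\alpha_c=\alpha_a$ for $K<K^*$, under a hypothesis on the critical points of the second moment entropy. For $K>K^*$, the authors argued heuristically that the overlaps should fill a continuum starting at zero. This is called full replica symmetry breaking (FRSB).

Since then, Nakajima and Sun [11] have found sharp threshold sequences for general constraints, without locating them. Du, Gong, Huang and Li [12] have found the free energy fluctuations when a second moment condition holds; for the UBP they quote the numerics of [1]. Finally, OpenAI [13] has proved a Parisi formula for the free energy with bounded potentials (see also [14]). That theorem does not cover hard constraints or describe the minimizers.

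Our results are the following.

- The equality $\alpha_c=\alpha_a$ holds **if and only if** $K\le K^*$ (Theorem 2).
- For every $K>K^*$, the capacity is strictly below the replica symmetric (RS) value, and zero belongs to the support of every optimal overlap distribution (Theorem 8).
- For $K$ slightly above $K^*$, this support is an interval, and the capacity is strictly below the $k$-step value $\alpha_{k\mathrm{RSB}}$ for every $k$. Moreover, as $K\downarrow K^*$ (Theorem 14),
$$\alpha_c=\alpha_a-\frac{(\alpha_a\lambda^2-1)^3}{48(1+\lambda)^2|\log p|}+O\big((K-K^*)^4\big).\tag{1}$$
To leading order the correction is about $0.042\,(K-K^*)^3$.

The first result is independent of [13]. The other two use its main theorem, restated below as Theorem 7. Table I gives a summary.

| Range of $K$ | Status in [1] | This paper |
|---|---|---|
| $0<K\le K^*$ | Annealed for $K<K^*$, under a hypothesis | Annealed, unconditionally |
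| $K^*<K<K^*+\varepsilon_0$ | FRSB conjectured | FRSB, and eq. (1) |
| All $K>K^*$ | FRSB conjectured | $\alpha_c<\alpha_{\rm RS}\le\alpha_a$ |

*Table I. The storage capacity of the UBP.*

The closest results on FRSB concern the Sherrington–Kirkpatrick model. There Auffinger and Chen [15] showed that zero is in the support of the Parisi measure. The support was shown to be an interval by Zhou [17] near the critical temperature, and by Lopatto [18] at all lower temperatures. We borrow the stochastic calculus and optimality conditions of [15,16] and, as in [17,18], argue by excluding gaps in the support.

The perceptron has an extra difficulty. At capacity the entropy is zero, so mass at overlap one costs nothing, and it is not clear that overlaps are small even near $K^*$. Lemmas 12 and 15 deal with this.

## II. Proof of the exact range of the annealed capacity

**Definition 1.** The capacity $\alpha_c(K)$ is the infimum of the densities at which whp there is no solution. It is a *sharp threshold* if whp there is a solution at every $\alpha<\alpha_c(K)$.

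Appendix A shows that $K^*$ is unique, and that $\alpha_a\lambda^2>1$ exactly when $K>K^*$.

**Theorem 2.**
1. For $0<K\le K^*$, we have $\alpha_c(K)=\alpha_a(K)$, and the threshold is sharp.
2. For $K>K^*$, we have $\alpha_c(K)<\alpha_a(K)$.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. Truncated first moment upper bound

As observed in [12], the line $\alpha\lambda^2=1$ is where a planted solution creates a spectral outlier of the type studied in [19].

**Proposition 3.** If $\alpha_a\lambda^2>1$, then $\alpha_c<\alpha_a$.

*Proof.* Let $\sigma_\alpha$ be the Marchenko–Pastur law of ratio $\alpha$. At its upper edge $E=(1+\sqrt\alpha)^2$ we have $\int(E-x)^{-1}d\sigma_\alpha=1/(\alpha+\sqrt\alpha)$. The assumption says that $\alpha_a(1+\lambda)>\alpha_a+\sqrt{\alpha_a}$. So we can choose $\alpha_1<\alpha_a$, $\theta<1+\lambda$ and $E_2>E_1>(1+\sqrt{\alpha_a})^2$ with
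$$\alpha_1\theta\int(E_2-x)^{-1}d\sigma_{\alpha_1}>1.$$

Condition on a fixed $\mathbf w$ being a solution. The first $M_1=\lfloor\alpha_1N\rfloor$ rows have Gram matrix $\mathbf z\mathbf z^\top/N+\mathbf Y\mathbf Y^\top$. Here $\mathbf z=(z_j(\mathbf w))_{j\le M_1}$, and $\mathbf Y$ is an independent $M_1\times(N-1)$ matrix of $\mathcal N(0,1/N)$ entries. With probability at least $1-e^{-cN}$ we have $\|\mathbf z\|^2\ge\theta M_1$.

Uniformly over such $\mathbf z$, rotational invariance gives whp $\|\mathbf Y\|^2<E_2$ and $\mathbf z^\top(E_2-\mathbf Y\mathbf Y^\top)^{-1}\mathbf z>N$. The Gram matrix then has an eigenvalue above $E_2$. Gaussian concentration of the operator norm yields
$$\mathbb P\big[\|\mathbf X\|^2\le E_1\,\big|\,\mathbf w\text{ is a solution}\big]\le e^{-cN},$$
with $c$ independent of $\alpha\in[\alpha_1,\alpha_a]$.

Without conditioning, $\|\mathbf X\|^2\le E_1$ whp. Hence a solution exists with probability at most $o(1)+2^Np^Me^{-cN}$. This tends to zero for some $\alpha<\alpha_a$. ∎

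### B. Second moment lower bound

Let $Z_\rho$ be a standard Gaussian, jointly Gaussian with $Z$ and with correlation $\rho$. Put $\varphi_K(z)=\mathbf 1_{|z|\ge K}$, $L=1/\alpha_a$, and
$$Q(\rho)=\mathbb E\,\varphi_K(Z)\varphi_K(Z_\rho),\qquad I(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)\ge\tfrac{\rho^2}2 .$$
The next inequality replaces the hypothesis of [1]. It is proved in Appendix A.

**Lemma 4.** For $K\le K^*$, we have $Q\le p^2e^{LI}$ on $[0,1]$. For $K=K^*$, we have $p^2e^{LI(\rho)}-Q(\rho)\ge c\rho^4\sqrt{1-\rho}$.

We apply it to softened constraints. Let $\phi$ be even and measurable, with $\frac12\varphi_K\le\phi\le2\varphi_K$. For $0\le t<1$ and $0<r<1$, define
$$\Phi^0(t,x)=\log\mathbb E\,\phi(x+\sqrt{1-t}\,Z),\qquad f_r(x)=\Phi^0(r,\sqrt r\,x),\qquad \mathcal Z_f=\sum_{\mathbf w}e^{\sum_jf(z_j(\mathbf w))}.$$
The function $f_r$ and all its derivatives are bounded.

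**Lemma 5.** If $\mathbb E\phi(Z)\phi(Z_\rho)\le(\mathbb E\phi(Z))^2e^{I(\rho)/\alpha}$ on $[0,1]$, then $N^{-1}\log\mathcal Z_{f_r}\to\log2+\alpha\log\mathbb E\phi(Z)$ in probability.

*Proof.* We have $\mathbb Ee^{f_r(Z)+f_r(Z_\rho)}=\mathbb E\phi(Z)\phi(Z_{r\rho})$. By the Hermite expansion, this is even and increasing in $|r\rho|$. Two uniform vectors have overlap $\rho$ with probability at most $e^{-NI(\rho)}$. Therefore $\mathbb E\mathcal Z_{f_r}^2\le(N+1)(\mathbb E\mathcal Z_{f_r})^2$.

By Paley–Zygmund, $\mathcal Z_{f_r}\ge\frac12\mathbb E\mathcal Z_{f_r}$ with probability at least $1/(4N+4)$. By bounded differences in the rows, $N^{-1}\log\mathcal Z_{f_r}$ concentrates at an exponential rate. These facts and Markov's inequality give the limit. ∎

Appendix B takes us back to hard constraints.

**Lemma 6.** Let $K''>K$ and $\alpha'>\alpha$. Suppose that, for $\phi=\varphi_{K''}$ and every $r<1$, we have $\mathcal Z_{f_r}\ge1$ whp at density $\alpha'$. Then the UBP with parameters $(K,\alpha)$ has a solution whp.

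*Proof of Theorem 2.* Part 2 is Proposition 3. For part 1, take $\alpha<\alpha'<\alpha_a(K)$. The Hermite coefficients of $\varphi_K/p$ are continuous in $K$, in the $\ell^2$ norm. So replacing $K$ by a nearby $K''>K$ changes $Q/p^2$ by $o(1)\rho^2$, uniformly in $\rho$. By Lemma 4, Lemma 5 then applies at $(K'',\alpha')$, with a positive limit. Lemma 6 gives a solution whp, and the first moment gives the matching upper bound. ∎

## III. Variational calculation of the storage capacity

### A. The functional

A *path* is a bounded, nondecreasing, right-continuous function $q:[0,1)\to[0,\infty)$. We write $\bar q=\sup q$, let $\mu$ be the law of $q$ under Lebesgue measure, and set $\mu(t)=\mu([0,t])$. The set $\mathcal Q_r=\{q:\bar q\le r\}$ is compact in $L^1$. Let $\mathcal Q=\bigcup_{r<1}\mathcal Q_r$.

Write $\Phi_n=\partial_x^n\Phi$. For $q\in\mathcal Q$, solve the Parisi equation
$$\partial_t\Phi+\tfrac12\big(\Phi_2+\mu(t)\Phi_1^2\big)=0,\qquad \Phi=\Phi^0\ \text{ for }\bar q\le t<1,\tag{2}$$
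and set $V_\phi(q)=\Phi(0,0)$. When $\phi=\varphi_K$ we write $V$.

For a path $h$ with distribution function $\nu$, let $\Psi$ solve the same equation with $\nu$ in place of $\mu$, and with $\Psi(t,x)=\log2\cosh x-t/2$ for $t\ge\bar h$. Put $\ell(h)=\Psi(0,0)$ and
$$S(q)=\sup_h\Big\{\ell(h)+\frac12\int_0^1hq\Big\},\qquad \mathcal P_\alpha(q)=S(q)+\alpha V(q).$$
The functional $S$ is nondecreasing, $S\ge\log 2$, and $V<0$.

For paths with $k+1$ values, $\mathcal P_\alpha$ is the $k$-step RSB entropy. It vanishes at the density $A(q)=S(q)/|V(q)|$. We therefore define
$$\alpha_{k\rm RSB}=\inf\{A(q):q\in\mathcal Q\text{ takes at most }k+1\text{ values}\},\qquad \alpha_P=\inf_{\mathcal Q}A,$$
and $\alpha_{\rm RS}=\alpha_{0\rm RSB}$. A *minimizer* is a path $q\in\mathcal Q$ with $A(q)=\alpha_P$.

**Theorem 7** (OpenAI [13, Section 2]). For every $\alpha>0$ and every bounded Borel $f$,
$$N^{-1}\log\mathcal Z_f\to\inf_{q\in\mathcal Q_1}\{S(q)+\alpha V^f(q)\}\quad\text{in probability}.$$
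Here $V^f(q)$ is the value at $(0,0)$ of the solution of the Parisi equation with terminal condition $f$ at time $1$. It is defined for step paths and extended by $L^1$ continuity.

Brownian scaling gives $V^{f_r}(q)=V_\phi(rq)$. Letting $r\to1$, we find that the assumption of Lemma 5 implies
$$S(q)+\alpha V_\phi(q)\ge\log2+\alpha\log\mathbb E\phi(Z)\qquad\text{for all }q\in\mathcal Q.\tag{3}$$
For example, $Q/p^2\le1+\rho^2/p\le e^{2I/p}$. So (3) gives $\mathcal P_{p/2}>0$, and hence $\alpha_P\ge p/2$.

**Theorem 8.** For every $K>0$:
1. The infima $\alpha_P$ and $\alpha_{k\rm RSB}$ are attained, and $\alpha_c=\alpha_P=\lim_k\alpha_{k\rm RSB}$ is a sharp threshold.
2. Every minimizer has $0\in\operatorname{supp}\mu$.
3. If $K>K^*$, no minimizer is constant, and $\alpha_c<\alpha_{\rm RS}$.

### B. First variation

Let $B$ be a Brownian motion. Starting from $X_0=Y_0=0$, let
$$dX=\mu\,\Phi_1(t,X)\,dt+dB,\qquad dY=\nu\,\Psi_1(t,Y)\,dt+dB.$$
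Set $\Gamma(t)=\mathbb E\Phi_1^2$ and $\Lambda(t)=\mathbb E\Psi_1^2$. Inside expectations, the omitted arguments are $(t,X_t)$ and $(t,Y_t)$. Both $\Phi$ and $\Psi$ are even in $x$, so $\Gamma(0)=\Lambda(0)=0$. Also, $\Psi$ is convex in $x$ and $|\Psi_1|\le1$.

The following standard facts are proved in Appendix C.

**Lemma 9.** Fix $r<1$. For $q\in\mathcal Q_r$, $t\le r$ and $K$ in a compact subset of $(0,\infty)$, the functions $\Phi_n$ ($n\ge1$), $\Gamma$ and $\Gamma'$ are uniformly bounded. They are uniformly Lipschitz in $t$, in $K$ and in $q\in L^1$, and so is $V$. Moreover,
$$\Gamma'=\mathbb E\Phi_2^2,\qquad\Gamma''=\mathbb E[\Phi_3^2-2\mu\Phi_2^3],\qquad\Gamma'''=\mathbb E[\Phi_4^2-12\mu\Phi_2\Phi_3^2+6\mu^2\Phi_2^4].\tag{4}$$
The second identity holds almost everywhere, and the third on intervals where $\mu(t)$ is constant. For $\tilde q\in\mathcal Q_r$,
$$V(\tilde q)-V(q)=-\frac12\int_0^1du\int_{q(u)}^{\tilde q(u)}\Gamma+O(\|\tilde q-q\|_1^2).\tag{5}$$
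For $t\ge\bar q$, the law of $X$ on $[0,t]$ has the following density with respect to Wiener measure:
$$e^{\Phi(t,B_t)}\,\Xi,\qquad \Xi=\exp\Big(-\int_0^1\Phi(q(u),B_{q(u)})\,du\Big).\tag{6}$$
The same statements hold for $(\Psi,\Lambda,\ell,h,Y)$ on bounded time intervals.

**Lemma 10.**
1. The function $\Lambda$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. For $t\ge\bar h$, we have $\Lambda(t)\ge\mathbb E\tanh^2B_t$ and $\Lambda'(t)\ge\frac12(1-\Lambda(t))$.
2. Write $H=H_h=\Lambda^{-1}$. For $q\in\mathcal Q_r$, the set $\mathcal H(q)$ of maximizers in $S(q)$ is nonempty and compact. Its elements are bounded in terms of $r$ and satisfy $h=H_h\circ q$.
3. For $h\in\mathcal H(q)$, we have $S(q)=\frac12\int_0^1\mu(t)H(t)\,dt$. Also $V(q)=-\frac12\int_0^1\mu(t)\Gamma(t)\,dt$.

*Proof.* (1) Let $\chi=\mathbb E\Psi_2$. Itô's formula gives $\chi'=-\nu\Lambda'\le0$. For $T\ge\max(t,\bar h)$ it follows that
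$$\Lambda'(t)\ge\chi(t)^2\ge\big(\mathbb E\operatorname{sech}^2(|B_T|+T)\big)^2>0.\tag{7}$$

Now let $t\ge\bar h$, so that $\Lambda(t)=\mathbb E\tanh^2Y_t$. The function $(s,x)\mapsto\mathbb E\tanh^2(x+B_{t-s})$ increases with $|x|$, and the drift of $Y$ points away from zero. Itô's formula gives $\Lambda(t)\ge\mathbb E\tanh^2B_t$, which tends to $1$.

By (6), for $t>0$ the density of $Y_t$ is $W(x)\cosh x$, where $W$ is even. By Prékopa's theorem $W$ is log-concave, first for step paths and then by approximation. So $W$ decreases in $|x|$. Chebyshev's association inequality for the probability measure $\pi^{-1}\operatorname{sech}x\,dx$ gives
$$\Lambda'(t)=\int W\operatorname{sech}^3\ge\frac12\int W\operatorname{sech}=\frac{1-\Lambda(t)}2 .$$

(2) Choose $T$ with $\mathbb E\tanh^2B_T>r$. For $T\le\tau<\bar h$, the objective at the path $h\wedge\tau$ has right derivative
$$\frac12\int_{\{h>\tau\}}\big(q-\Lambda_{h\wedge\tau}(\tau)\big)<0$$
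in $\tau$, by (5) and part 1. So the maximization takes place in the compact set $\mathcal Q_T$. In particular, $S$ is Lipschitz on $\mathcal Q_r$.

Move a maximizer $h$ along the segment towards $\tilde h=H\circ q$. By (5), $\int(\Lambda(\tilde h)-\Lambda(h))(\tilde h-h)\le0$. This forces $h=\tilde h$.

(3) For $T\ge\bar h$, Itô's formula gives
$$\ell(h)=\mathbb E\log2\cosh Y_T-\frac12\int_0^T(1+\nu\Lambda),\qquad \mathbb E[Y_T\tanh Y_T]=\int_0^T(\nu\Lambda+\chi).$$
The two expectations differ by at most $C\,\mathbb E\operatorname{sech}Y_T\le C\sqrt{1-\Lambda(T)}$, which decays exponentially. Hence
$$\ell(h)=\int_0^\infty\chi-\frac12\int_0^\infty(1-\nu\Lambda).$$
Since $\nu\circ H=\mu$, the first integral equals $\int_0^\infty t\nu\Lambda'\,dt=\int_0^1\mu H$. The product $\nu\Lambda$ is the distribution function of $\max(h(u),H(t))$ on $[0,1)^2$. So the second integral equals $\int hq+\int\mu H$. This proves the formula for $S$.

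Likewise, $V=\mathbb E\Phi(t,X_t)-\frac12\int_0^t\mu\Gamma$. As $t\to1$, we have $e^{\Phi^0(t,B_t)}\to\varphi_K(B_1)\in\{0,1\}$. By (6) and bounded convergence, the first term tends to zero. ∎

By (7) and Lemma 9, the functions $H_h$ are uniformly Lipschitz on $[0,r]$, and they depend continuously on $h\in\mathcal Q_T$ in $C^1[0,r]$. For $h\in\mathcal H(q)$, define the *potential*
$$G_h(t)=\frac12\int_0^t(H_h-\alpha\Gamma).$$

**Lemma 11.** For every $h\in\mathcal H(q)$, we have $\mathcal P_\alpha(q)=G_h(1)-\int G_h\,d\mu$. As $\tilde q\to q$ in $\mathcal Q_r$,
$$\mathcal P_\alpha(\tilde q)-\mathcal P_\alpha(q)\le\max_{h\in\mathcal H(q)}\int G_h\,d(\tilde\mu-\mu)+o(\|\tilde q-q\|_1).\tag{8}$$

*Proof.* The identity is Lemma 10(3), integrated by parts. For (8), take $\tilde h\in\mathcal H(\tilde q)$ and use $H_{\tilde h}\circ q$ as a competitor in $S(q)$. Expanding $\ell$ at $\tilde h$ by (5) gives
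$$S(\tilde q)-S(q)\le\frac12\int_0^1du\int_{q(u)}^{\tilde q(u)}H_{\tilde h}+O(\|\tilde q-q\|_1^2).$$
Every limit point of $\tilde h$ lies in $\mathcal H(q)$. Adding $\alpha$ times (5) proves the claim. ∎

### C. Stability and existence of minimizers

The next lemma expresses an instability of overlaps close to one.

**Lemma 12.** There is $r_0\in(0,1)$, locally uniform in $K$, with the following property. If $q\in\mathcal Q$, $\bar q\ge r_0$ and $\alpha=A(q)$, then for all $h\in\mathcal H(q)$,
$$\int G_h\,d\mu<G_h(\bar q)+(1-\bar q)\,G_h'(\bar q).\tag{9}$$

*Proof.* Let $t\in[\bar q,1)$. Lemma 10 gives $H'(t)\le2/(1-t)$. Since $\Phi<0$, we have $\Xi\ge1$, and so
$$\Gamma'(t)\ge\mathbb E\big[e^{\Phi^0(t,B_t)}\,\Phi^0_2(t,B_t)^2\big].$$
Consider $x=K+y\sqrt{1-t}$ with $y\in[0,1]$. There $e^{\Phi^0}\ge\frac12$. As $t\to1$, the quantity $(1-t)\Phi_2^0$ converges uniformly to $\partial_y^2\log\mathbb P[Z\le y]$, which is negative. Hence $\Gamma'(t)\ge c(1-t)^{-3/2}$ for $t$ near $1$, uniformly in $q$.

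Since $\alpha\ge p/2$, a suitable $r_0$ makes $G_h''<0$ on $[\bar q,1)$. So $G_h(1)$ lies strictly below the tangent at $\bar q$. Finally, $G_h(1)=\int G_h\,d\mu$ because $\mathcal P_\alpha(q)=0$. ∎

**Lemma 13.**
1. The infima $\alpha_{k\rm RSB}$ and $\alpha_P$ are attained in $\mathcal Q_{r_0}$. Moreover $\alpha_{k\rm RSB}\downarrow\alpha_P$, and $\alpha_P$ is continuous in $K$.
2. Let $q$ be a minimizer and $\alpha=\alpha_P$. Then $\bar q<r_0$. There is a probability measure $\pi$ on $\mathcal H(q)$ such that $G=\int G_h\,d\pi$ attains its minimum over $[0,r_0]$ at every point of $\operatorname{supp}\mu$. In particular,
$$G'=0\quad\text{and}\quad G''\ge0\quad\text{on }\operatorname{supp}\mu.\tag{10}$$

*Proof.* (1) Fix $r\in(r_0,1)$. Let $q$ minimize $A$ over the compact set of paths in $\mathcal Q_r$ with at most $k+1$ values, and let $\alpha=A(q)$. Suppose that $\bar q\ge r_0$. Form the measure $(1+\eta)\mu-\eta\delta_{\bar q}$, and move its top atom to the left by $\eta(1-\bar q)/\mu(\{\bar q\})$. The resulting law $\tilde\mu$ satisfies
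$$\int G_h\,d(\tilde\mu-\mu)=\eta\Big[\int G_h\,d\mu-G_h(\bar q)-(1-\bar q)G_h'(\bar q)\Big]+O(\eta^2).$$
By (8), (9) and compactness of $\mathcal H(q)$, we get $\mathcal P_\alpha(\tilde q)<0$ for small $\eta>0$. This contradicts minimality, so $\bar q<r_0$.

As $r$ was arbitrary, $\alpha_{k\rm RSB}$ is attained in $\mathcal Q_{r_0}$. Step paths are dense in each $\mathcal Q_r$, on which $A$ is jointly continuous in $(q,K)$. The remaining claims follow by compactness.

(2) Fix $r\in(\bar q,1)$. Apply (8) to $\tilde\mu=(1-\eta)\mu+\eta\sigma$, where $\sigma$ is any probability measure on $[0,r]$. This gives $\max_h\int G_h\,d(\sigma-\mu)\ge0$. By the minimax theorem, some average $G=\int G_h\,d\pi$ satisfies $G(t)\ge\int G\,d\mu$ for all $t\le r$.

Thus $G$ is minimal on $\operatorname{supp}\mu$. Since $G'(0)=0$ in any case, (10) follows. If $\bar q\ge r_0$, this contradicts the $\pi$-average of (9). So $\bar q<r_0$, and we may take $r=r_0$. ∎

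### D. Proof of Theorem 8

(1) By Lemma 13, it remains to show that $\alpha_P$ is the sharp threshold.

Let $\alpha>\alpha_P(K)$. By continuity, there are $K'<K$ and $q\in\mathcal Q$ with $\mathcal P_\alpha(q)<0$ at margin $K'$. Take $\phi=\varphi_{K'}$. By Theorem 7, the limit of $N^{-1}\log\mathcal Z_{f_r}$ is at most $-c$ for all $r$ near $1$. A solution with margin $K$ would give
$$N^{-1}\log\mathcal Z_{f_r}\ge\alpha\inf_{|z|\ge K}f_r(z),$$
and the right side tends to $0$ as $r\to1$. So whp there is no solution.

Now let $\alpha<\alpha_P(K)$. Choose $K''>K$ and $\alpha<\alpha'<\alpha_P(K'')$. At margin $K''$, every $q\in\mathcal Q_1$ satisfies
$$S(q)+\alpha'V(rq)\ge\mathcal P_{\alpha'}(rq)\ge\big(1-\alpha'/\alpha_P(K'')\big)\log2>0.$$
Theorem 7 and Lemma 6 give a solution whp.

(2) We adapt the argument of [15]. Suppose that $a=\min\operatorname{supp}\mu>0$. By (4), $\Gamma$ is convex on $[0,a]$. On $(0,H(a))$ we have $Y=B$ and $\Lambda''=\mathbb E\Psi_3^2>0$, because $\Psi(t,\cdot)$ is Lipschitz and not affine. So $H$ is strictly concave on $[0,a]$, and so is $G'$. As $G'(0)=G'(a)=0$, we get $G''(a)<0$, contradicting (10).

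(3) By part 2, a constant minimizer would be $q=0$. But $A(0)=\alpha_a>\alpha_c$ by Theorem 2. Since $\alpha_{\rm RS}$ is attained, $\alpha_{\rm RS}>\alpha_c$. ∎

## IV. Full-RSB structure near $K^*$

**Theorem 14.** There is $\varepsilon_0>0$ such that the following hold for $K^*<K<K^*+\varepsilon_0$.
1. Every minimizer has $\operatorname{supp}\mu=[0,\bar q]$, where
$$\bar q=\frac{\alpha_a\lambda^2-1}{2(1+\lambda)}+O\big((K-K^*)^2\big)>0.$$
The only atom of $\mu$ is at $\bar q$, and it has mass $1-O(K-K^*)$.
2. For every $k$, we have $\alpha_c<\alpha_{k\rm RSB}$.
3. The capacity satisfies (1).

### A. The variational problem at $K^*$

Let $G^0$ be the potential of the path $q=0$ at $K=K^*$ and $\alpha=\alpha_a$. Note that $\mathcal H(0)=\{0\}$.

**Lemma 15.** At $K=K^*$, the only minimizer is $q=0$, and $G^0>0$ on $(0,1)$.

*Proof.* We perturb the constraint so that the second moment condition is affected only at second order. Call $g$ *admissible* if it is bounded and even, vanishes on $(-K,K)$, and satisfies $\mathbb Eg(Z)=\mathbb EZ^2g(Z)=0$. Put $\phi_s=\varphi_K+sg$.

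The Hermite expansion of $g$ has no terms of degree below four. So $\mathbb Eg(Z)g(Z_\rho)$ and $\mathbb Eg(Z)\varphi_K(Z_\rho)$ are $O(\rho^4)$. The latter also equals $\mathbb Eg(Z)(\varphi_K(Z_\rho)-1)$, which is $O(p-Q(\rho))=O(\sqrt{1-\rho})$. For small $|s|$, Lemma 4 therefore absorbs the term linear in $s$:
$$\mathbb E\phi_s(Z)\phi_s(Z_\rho)\le p^2e^{LI(\rho)}+Cs^2\rho^4\le p^2e^{(L+C's^2)I(\rho)}.$$
By (3),
$$S(q)-\log2\ge\frac{\log p-V_{\phi_s}(q)}{L+C's^2}\qquad\text{for all }q\in\mathcal Q.\tag{11}$$

We also use the following observation.

$(*)$ *If $W$ is bounded, even and continuous, and $\mathbb EW(Z)g(Z)=0$ for all admissible $g$, then $W$ is constant on $[K,\infty)$.*

Indeed, linear algebra gives $W=a+bx^2$ there, and boundedness forces $b=0$.

*Minimizers.* Let $q$ be a minimizer. Since $\alpha_P=\alpha_a$, (11) is an equality at $s=0$. So the derivative of its right side vanishes there. By (6) and eq. (14) of Appendix C, this reads
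$$0=\partial_sV_{\phi_s}(q)\big|_{s=0}=\mathbb E[\Xi\,g(B_1)].$$
By $(*)$, the function $W(x)=\mathbb E[\Xi\mid B_1=x]$ is constant on $[K,\infty)$.

Given $B_1=x$, the process $B_t$ is $tx$ plus a Brownian bridge. For $t\le\bar q$,
$$0>\Phi(t,y)\ge\mathbb E\Phi^0(\bar q,y+B_{\bar q-t})\to0\quad\text{as }y\to\infty.$$
Hence $W(x)\to\exp(-\mu(\{0\})\Phi(0,0))$ as $x\to\infty$. Unless $\mu=\delta_0$, the function $W$ is everywhere strictly larger than this limit. So $q=0$.

*The potential.* Fix $t\in(0,1)$ and apply (11) to $q=t\,\mathbf 1_{[1-\eta,1)}$. Let $F_s=\mathbb E[\phi_s(B_1)\mid B_t]/p$. Then
$$V_{\phi_s}(q)=\log p+\frac{\log\mathbb EF_s^{1-\eta}}{1-\eta}=\log p-\eta\,\mathbb E[F_s\log F_s]+o(\eta).$$
By (8) with $\alpha=0$, we have $S(q)-\log2\le\frac\eta2\int_0^tH_0+o(\eta)$. Letting $\eta\to0$ gives
$$\frac12\int_0^tH_0\ge\frac{\mathbb E[F_s\log F_s]}{L+C's^2}.$$
By (5), the case $s=0$ says that $G^0(t)\ge0$.

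If equality held, differentiating in $s$ would give $\mathbb E[g(B_1)\Phi^0(t,B_t)]=0$ for all admissible $g$. But $x\mapsto\mathbb E[\Phi^0(t,B_t)\mid B_1=x]$ is negative and tends to zero at infinity. This contradicts $(*)$. ∎

It follows that **$\bar q\to0$ as $K\downarrow K^*$, uniformly over minimizers.** To see this, take minimizers $q_n$ at margins $K_n\downarrow K^*$, with $\bar q_n\to t\le r_0$. Every limit point of $q_n$ is a minimizer at $K^*$, so $q_n\to0$ in $L^1$. Since $h=H_h\circ q_n$, the elements of $\mathcal H(q_n)$ also tend to zero in $L^1$. So the averaged potentials $G_n$ converge to $G^0$ uniformly on $[0,r_0]$. From $G_n(\bar q_n)\le G_n(0)=0$ we get $G^0(t)\le0$, and thus $t=0$.

### B. Expansion at small overlaps

Let $(K,\alpha)$ be close to $(K^*,\alpha_a(K^*))$. Let $q$ be any path with $\bar q\le\epsilon$, where $\epsilon$ is small, and let $h\in\mathcal H(q)$ and $t\le\epsilon$.

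We have $\Phi_2^0(0,0)=\lambda$, and Lemma 9 gives $\Phi_n(t,0)=\Phi_n^0(0,0)+O(\epsilon)$. The integrands in (4) are even in $x$, and $\mathbb EX_t^2=O(t)$. So they may be evaluated at $x=0$ with error $O(t)$. This gives
$$\Gamma''=-2\lambda^3\mu+O(\epsilon),\qquad \Gamma'''\ge6\mu^2\lambda^4-O(\epsilon),$$
where the second bound holds on intervals on which $\mu(t)$ is constant.

Equation (2) gives $\partial_t(\Phi_2-\Phi_2^0)(t,0)=(1-\mu)\lambda^2+O(\epsilon)$. Integrating back from $\bar q$, we get $\Phi_2(0,0)=\lambda-\lambda^2\int q+O(\epsilon^2)$. Therefore
$$\Gamma'(t)=\lambda^2-2\lambda^3J(t)+O(\epsilon^2),\qquad J(t)=\int_0^1q+\int_0^t\mu=\int_0^1\max(q(u),t)\,du .$$

Since $\bar h=H(\bar q)=O(\epsilon)$, the same computation applies to $\Psi$. The second and fourth derivatives of $\log\cosh$ at zero are $1$ and $-2$. So $\Lambda'=1+O(\epsilon)$ and $\Lambda''=-2\nu+O(\epsilon)$, while $\Lambda'''=4+6\nu^2+O(\epsilon)$ where $\nu$ is constant. In particular $H(t)=t+O(\epsilon^2)$, and $\Lambda'(H(t))=1-2J(t)+O(\epsilon^2)$. Inverting,
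$$H'=1+2J+O(\epsilon^2),\qquad H'''=\frac{3\Lambda''^2-\Lambda'\Lambda'''}{\Lambda'^5}\circ H=6\mu^2-4+O(\epsilon).$$

Put $\delta=\alpha\lambda^2-1$ and $\kappa=1+\alpha\lambda^3$. We have shown that
$$2G_h''(t)=-\delta+2\kappa J(t)+O(\epsilon^2),\tag{12}$$
and that, on intervals where $\mu(t)$ is constant,
$$2G_h''''\le-4-6\mu^2(\alpha\lambda^4-1)+O(\epsilon)<0.\tag{13}$$
The last inequality holds because $\alpha\lambda^4$ is close to $L(K^*)>1$.

### C. Proof of Theorem 14

Let $q$ be a minimizer and $\alpha=\alpha_c$, and take $\epsilon=\bar q$. This is small by Section IV.A and positive by Theorem 8.

*There are no gaps.* We know that $0\in\operatorname{supp}\mu$. Suppose that $(a,b)$ is a component of $[0,\bar q]\setminus\operatorname{supp}\mu$. By (13), $G''$ is strictly concave on $[a,b]$. By (10), it is nonnegative at both ends. So $G''>0$ on $(a,b)$, which contradicts $G'(a)=G'(b)=0$.

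Hence $\operatorname{supp}\mu=[0,\bar q]$. No step path is a minimizer, and each $\alpha_{k\rm RSB}$ is attained. This proves part 2.

*Atoms.* The potential $G$ is now constant on $[0,\bar q]$. By (4) and the identity $H''=-H'^3\,\Lambda''\circ H$, the equation $G'''=0$ takes the form $a(t)\mu(t)=b(t)$ almost everywhere, with $a$ and $b$ continuous. The function $a$ collects the cubes of second derivatives, so $a=\kappa+O(\bar q)$. The function $b$ collects the squares of third derivatives, so $b(t)=O(t)$. By right-continuity, $\mu=b/a$ on all of $[0,\bar q)$. Thus $\mu$ has no atom there, and its atom at $\bar q$ has mass $1-O(\bar q)$.

*The cubic law.* Average (12) over $\pi$, and evaluate at $t=\bar q$ and $t=0$, where $G''=0$. This gives
$$\delta=2\kappa\bar q+O(\bar q^2),\qquad\int q=\bar q+O(\bar q^2).$$
Now consider the paths $sq$ with $s\in[0,1]$. For these paths, $J(t)=s\bar q+O(\bar q^2)$ when $t\le s\bar q$. By (12), their potentials satisfy
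$$G_h'(t)=\kappa\bar q(s-1)t+O(\bar q^3),\qquad t\le s\bar q.$$

The function $s\mapsto\mathcal P_\alpha(sq)$ is Lipschitz. By (5) and the envelope theorem, at almost every $s$ its derivative is
$$\int_0^1 q\,G_h'(sq)=\kappa\bar q^3s(s-1)+O(\bar q^4),$$
for any $h\in\mathcal H(sq)$. We have $\mathcal P_\alpha(q)=0$ and $\mathcal P_\alpha(0)=(\alpha_a-\alpha_c)|\log p|$. Integrating over $s$ gives
$$(\alpha_a-\alpha_c)|\log p|=\frac{\kappa\bar q^3}6+O(\bar q^4)=\frac{\delta^3}{48\kappa^2}+O(\delta^4).$$
In particular $\alpha_a\lambda^2-1=\delta+O(\delta^3)$, so $\delta=O(K-K^*)$. Also $\kappa=1+\lambda+O(\delta)$. These estimates give (1) and the formula for $\bar q$. ∎

## V. Conclusion

The annealed formula for the capacity of the UBP holds exactly on $(0,K^*]$. Given the Parisi formula of [13], replica symmetry is broken at capacity for every larger margin. Just above $K^*$ the breaking is continuous, and the transition is of third order.

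We have not proved FRSB for all $K>K^*$, because (13) requires small overlaps. Also, our statements about FRSB concern the minimizers of the capacity functional, which is the sense in which the question arises in [1]. We have not identified them with the overlap law of sampled solutions.

## References

[1] B. Aubin, W. Perkins, L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.

[2] E. Gardner, B. Derrida, *Optimal storage properties of neural network models*, J. Phys. A 21 (1988).

[3] W. Krauth, M. Mézard, *Storage capacity of memory networks with binary couplings*, J. Physique 50 (1989).

[4] J. Ding, N. Sun, *Capacity lower bound for the Ising perceptron*, arXiv:1809.07742.

[5] B. Huang, *Capacity threshold for the Ising perceptron*, arXiv:2404.18902.

[6] Y. Shmalo, *The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions*, arXiv:2607.11010.

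[7] W. Perkins, C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, arXiv:2102.05163.

[8] E. Abbe, S. Li, A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, arXiv:2102.13069.

[9] D. J. Altschuler, *Critical window of the symmetric perceptron*, arXiv:2205.02319.

[10] A. Sah, M. Sawhney, *Distribution of the threshold for the symmetric perceptron*, arXiv:2301.10701.

[11] S. Nakajima, N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, SODA 2023.

[12] H. Du, S. Gong, B. Huang, Z. Li, *Free energy fluctuations of symmetric perceptron models up to and including criticality*, arXiv:2610.31736.

[13] OpenAI, *The free energy of the Ising random perceptron*, preprint, 24 September 2026, github.com/openai/math.

[14] H.-B. Chen, J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870.

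[15] A. Auffinger, W.-K. Chen, *On properties of Parisi measures*, arXiv:1303.3573.

[16] A. Jagannath, I. Tobasco, *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Related Fields 167 (2017).

[17] Y. Zhou, *Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature*, arXiv:2504.00269.

[18] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[19] J. Baik, G. Ben Arous, S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).

[20] M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Ann. Math. Statist. 24 (1953).

[21] J. H. Kim, J. R. Roche, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. System Sci. 56 (1998).

[22] S. Lovett, R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. 44 (2015).

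## VI. Appendices

### A. The second moment inequality

**The constant $K^*$.** The Gaussian hazard rate $m=2\gamma(K)/p$ is increasing and convex [20]. We have $\lambda=Km$ and
$$(\lambda^2-L)'=m\,(2K\lambda'-1/\log2).$$
Since $K\lambda'$ increases from $0$ to $\infty$, the function $\lambda^2-L$ starts at zero, decreases, and then increases. Its values at $0.817$ and $0.818$ are approximately $-0.00025$ and $0.0023$. So $K^*$ is unique and lies between these points. Writing $v=K^2$, at $K^*$ we have
$$0.667<v<0.670,\qquad1.272<L<1.275.$$

**Lemma 4 at $K=K^*$.** Put $\rho=\tanh s$, $u=\cosh^2s$ and $y=vu\rho=\frac v2\sinh2s$. Differentiating the bivariate Gaussian law gives
$$Q'(\rho)=\frac{e^{-v/(1+\rho)}-e^{-v/(1-\rho)}}{\pi\sqrt{1-\rho^2}}=\frac2\pi\cosh s\;e^{-vu}\sinh y .$$
The function $\Delta=p^2e^{LI}-Q$ vanishes at $\rho=0$ and $\rho=1$. Since $I'(\rho)=s$,
$$\Delta'=Lp^2s\,e^{LI}(1-R),\qquad R=\frac{Q'}{Lp^2s\,e^{LI}},\qquad R(0+)=\frac{\lambda^2}L=1 .$$
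We show that $R-1$ changes sign exactly once. Direct differentiation gives
$$\frac{d\log R}{ds}=\rho-2y+\Big(\rho+\frac1\rho\Big)y\coth y-\frac1s-\frac{Ls}u .$$

*The range $u\le5/2$.* The inequality $x\coth x\le1+x^2/3$, used at $x=y$ and at $x=s$, gives
$$\frac us\,\frac{d\log R}{ds}\le\frac u3+\frac\rho s\Big[2u-2vu^2+\frac{v^2}3u^2(2u-1)\Big]-L .$$
The bracket decreases in $v\in[2/3,0.67]$. At $v=2/3$, its sum with $u/3$ is
$$\frac{8u^3-40u^2+63u}{27}=\frac{65}{54}+\frac{(u-\frac52)(8u^2-20u+13)}{27}\le\frac{65}{54}.$$
Since $0<\rho/s\le1$ and $u/3\le5/6$, we obtain
$$\frac{d\log R}{ds}\le-\Big(L-\frac{65}{54}\Big)\frac su.$$
As $65/54<1.21<L$, we have $R\le e^{-cs^2}$ in this range.

*The range $u\ge5/2$.* Here $s>1$. Using $\pi Lp^2=2ve^{-v}$, write $R=(1-e^{-2y})R_1$, where
$$R_1=\frac{\exp\big(\frac{v\rho}{1+\rho}-LI(\rho)\big)}{2vs\sqrt{1-\rho^2}},\qquad\frac{d\log R_1}{ds}=\big(\rho+ve^{-2s}\big)-\frac1s-\frac{Ls}u .$$
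Each of the three terms on the right, with its sign, increases for $s\ge1$. So $\log R_1$ is convex in $s$.

The expression for $R_1$ decreases in $v$ and $L$. Substituting $v=0.667$ and $L=1.272$ gives $R_1<0.997$ at $u=5/2$, and $R_1<0.88$ at $\rho=0.95$. By convexity, $R<1$ between these points. At $\rho=0.95$ we also have
$$\frac{d\log R_1}{ds}\ge0.95-0.546-0.228>0.$$
So $R$ increases from there on, and it tends to infinity.

Thus $\Delta$ first increases and then decreases, so it is positive on $(0,1)$. Near $0$ we have $\Delta'\ge c\rho^3$, and near $1$ we have $\Delta'\le-c(1-\rho)^{-1/2}$. This proves the stated lower bound.

**Lemma 4 for $K<K^*$.** Let $C_v(\rho)=(Q-p^2)/(p(1-p))$, so that $C_v(0)=0$ and $C_v(1)=1$. With $d=\sinh2s$,
$$2\,\partial_v\log C_v'(\rho)=d\coth\frac{vd}2-\sqrt{1+d^2}-b,\qquad b=1-\frac{2\gamma(K)(1-2p)}{Kp(1-p)} .$$
We have $b>0$ for $K\le K^*$. This is clear if $p\ge1/2$. Otherwise it follows from $K>2/3$, $p>0.41$ and $\gamma<0.4$.

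By squaring, the derivative above has the sign of
$$\frac{d^2}{\sinh^2(vd/2)}-1-b^2-2b\sqrt{1+d^2},$$
which decreases in $d$. So $\partial_vC_v'$ is first positive and then negative. Its integral over $(0,1)$ is zero, so $\partial_vC_v(\rho)\ge0$.

With $\theta=I(\rho)/\log2\in[0,1]$ and $x=1/p$, the desired inequality reads
$$C_v(\rho)\le\frac{x^\theta-1}{x-1}.$$
The left side is nondecreasing in $K$. The right side is nonincreasing in $K$, by concavity of $x^\theta$. The case $K=K^*$ therefore implies the others. ∎

### B. From soft to hard constraints

We prove Lemma 6. As in [21], spare coordinates are used to repair violated constraints.

Fix $K<K'<K''$ and $\theta=(K'-K)/3$. We have $f_r\le0$, and $\sup_{|z|\le K'}f_r\to-\infty$ as $r\to1$. If $\mathcal Z_{f_r}\ge1$, some $\mathbf w$ has $\sum_jf_r(z_j)\ge-N\log2$. So for each $\epsilon>0$, whp some vector violates the margin $K'$ on at most $\epsilon N$ rows.

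Reserve $n=\lceil\eta N\rceil$ columns, with $\eta$ small, and apply this to the other columns. We obtain partial sums $y_j$ with $|y_j|\ge K+2\theta$ outside a set $\mathcal B$ of at most $\epsilon N$ rows. Multiply row $j$ of the reserved block by the sign of $y_j$. The resulting $M\times n$ matrix $\mathbf A$ has independent $\mathcal N(0,1/N)$ entries and is independent of $\mathcal B$.

Put $b_j=K+\theta$ for $j\in\mathcal B$, and $b_j=-\theta$ otherwise. It suffices to find $\mathbf w'\in\{\pm1\}^n$ with $\mathbf A\mathbf w'\ge\mathbf b-\theta\mathbf 1$.

**A fractional solution.** We claim that, for small $\epsilon$, whp some $\mathbf x\in[-1,1]^n$ satisfies $\mathbf A\mathbf x\ge\mathbf b$. If not, duality gives $\xi\ge0$ with $\|\xi\|_2=1$ and
$$0\le\|\mathbf A^\top\xi\|_1<\langle\mathbf b,\xi\rangle\le(K+\theta)\sqrt{\epsilon N}.$$
Positivity of $\langle\mathbf b,\xi\rangle$ places $\xi$ in the set $\mathcal T=\{\|\xi\|_2=1,\ \|\xi\|_1\le C\sqrt{\epsilon N}\}$.

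For each $\xi\in\mathcal T$, we have $\mathbb E\|\mathbf A^\top\xi\|_1\ge\sqrt{2/\pi}\,\eta\sqrt N$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^M$. Symmetrization and contraction give, for any $a>0$,
$$\mathbb E\sup_{\mathcal T}\big(\mathbb E\|\mathbf A^\top\xi\|_1-\|\mathbf A^\top\xi\|_1\big)\le2\,\mathbb E\sup_{\mathcal T}\langle\mathbf g,\xi\rangle\le2\sqrt N\Big(Ca\sqrt\epsilon+\sqrt{\alpha\,\mathbb E(|Z|-a)_+^2}\Big).$$
The supremum on the left is 1-Lipschitz in the entries of $\sqrt N\mathbf A$. Taking $a=\epsilon^{-1/4}$ and $\epsilon$ small, we get whp
$$\inf_{\mathcal T}\|\mathbf A^\top\xi\|_1\ge\eta\sqrt N/2>(K+\theta)\sqrt{\epsilon N}.$$
This proves the claim.

**Rounding.** We use the partial colouring theorem of Lovett and Meka [22]. Let $\mathbf a_1,\dots,\mathbf a_M\in\mathbb R^d$ and $\mathbf x\in[-1,1]^d$, and let $\tau\ge0$ satisfy $Me^{-\tau^2/16}\le d/16$. Then some $\mathbf x'\in[-1,1]^d$ has at least $d/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\mathbf a_j,\mathbf x'-\mathbf x\rangle|\le\tau\|\mathbf a_j\|_2$ for all $j$. (Their statement has an arbitrarily small tolerance, which compactness removes.)

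A chi-square bound and a union bound show that, whp, any $d\ge1$ entries of any row of $\mathbf A$ have squared norm at most $C(d/N)\log(eN/d)$. So one rounding step on $d$ fractional coordinates changes each row sum by at most $C\sqrt{d/N}\log(eN/d)$.

Repeat until at most $N^{1/4}$ fractional coordinates remain, and round those arbitrarily. The total change is at most $C\sqrt\eta\log(1/\eta)+o(1)$, where $C$ depends only on $\alpha$. We choose $\eta$ so that this is below $\theta$, and then choose $\epsilon$. ∎

### C. Regularity of the Parisi equation

We prove Lemma 9, along the lines of [15,16]. The terminal data at time $r$ have bounded derivatives of every positive order, and they depend smoothly on $K$ and on the parameter $s$ of Section IV.A. For step functions $\mu$, the equation is solved by the Cole–Hopf transform, which preserves evenness and convexity.

Let $\mathcal D=\partial_t+\frac12\partial_x^2+\mu\Phi_1\partial_x$. Differentiating (2) gives
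$$\mathcal D\Phi=\tfrac12\mu\Phi_1^2,\qquad\mathcal D\Phi_1=0,\qquad\mathcal D\Phi_2=-\mu\Phi_2^2,\qquad\mathcal D\Phi_3=-3\mu\Phi_2\Phi_3 .$$
So $\Phi_1$ is a bounded martingale along the diffusion started from any point. Its quadratic variation bounds $\mathbb E\int\Phi_2^2\,dt$, and the third identity then bounds $\Phi_2$. For $n\ge3$, the equation for $\Phi_n$ is linear, with coefficients and source built from lower derivatives. The maximum principle bounds $\Phi_n$ by induction. The equation then bounds the time derivatives.

The difference $D=\tilde\Phi-\Phi$ of two solutions satisfies
$$\mathcal DD+\tfrac12\mu(\partial_xD)^2=-\tfrac12(\tilde\mu-\mu)\tilde\Phi_1^2 .$$
This is a linear equation for $D$, with drift $\frac12\mu(\Phi_1+\tilde\Phi_1)$. Since $\int|\tilde\mu(t)-\mu(t)|\,dt=\|\tilde q-q\|_1$, it follows that
$$\|D(t,\cdot)\|_{C^n}\le C_n\big(\|\tilde q-q\|_1+\|D(r,\cdot)\|_{C^n}\big).$$
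This extends the solution and the bounds to all paths. With Grönwall's inequality for $X$, it also gives the Lipschitz statements.

Itô's formula applied to $D(t,X_t)$ yields
$$D(0,0)=\mathbb ED(r,X_r)+\frac12\int_0^r(\tilde\mu-\mu)\Gamma+O\Big(\big(\|\tilde q-q\|_1+\|D(r,\cdot)\|_{C^1}\big)^2\Big).\tag{14}$$
For equal terminal data this is (5). Itô's formula applied to $\Phi_1^2$, $\Phi_2^2$, $\Phi_3^2$ and $\Phi_2^3$ gives (4).

Finally, by (2), the Girsanov exponent of $X$ is $\int_0^t\mu(s)\,d\Phi(s,B_s)$. Integrating by parts gives (6). The proofs for $\Psi$ are identical. ∎
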